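\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\aff}{\mathrm{aff}}
\newcommand{\Mom}{\mathsf{Mom}}
\newcommand{\DFT}{\mathsf{DFT}}
\newcommand{\Pj}{\mathsf{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wt}{\widetilde}

\title{The Update--Query Trade-off of the\\ Dynamic Low-Rank Fast Gaussian Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

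\begin{document}
\maketitle

\begin{abstract}
A dynamic \emph{Fast Gaussian Transform} (FGT) maintains the sum $G(t)=\sum_s q_s e^{-\|s-t\|_2^2/\delta}$ while source points $s\in\R^d$ are inserted and deleted. For sources in a $w$-dimensional subspace and $L$ bits of accuracy, Huang, Song, Weinstein, Yin, Zhang and Zhang obtained $L^{O(w)}$ time per update and per query. In their structure, as in other expansion-based methods, both operations handle about $L^w$ coefficients or more.

We show that only one of the two operations has to pay for the dimension. For $w\le L$, either one can be made to run in \emph{polynomial} time, while the other takes $L^{(1+o(1))w}$ time up to a polynomial factor. Between these extremes, both can run in time $2^{O(w)}\binom{L+w}{w}^{0.494}$, again up to a polynomial factor. We also show that, as $w$ grows, the achievable pairs of update and query exponents per dimension are \emph{exactly} those of the dynamic discrete Fourier transform.

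Our data structures are deterministic and have worst-case guarantees. The parameter $w$ is the dimension of the \emph{current} source set, which may grow, shrink or rotate. Each query may choose its own bandwidth, and may use a slowly decaying kernel instead of the Gaussian.
\end{abstract}

\section{Introduction}

The fast multipole method \cite{gr87} and its Gaussian version, the Fast Gaussian Transform \cite{gs91}, evaluate all interactions among $N$ points in time nearly linear in $N$. For a set $S$ of sources with charges $q_s$, the FGT approximates the \emph{kernel density}
\begin{align*}
G(t)=\sum_{s\in S}q_s\cdot e^{-\|s-t\|_2^2/\delta}
\end{align*}
to additive error $\varepsilon$. Its cost depends on $\varepsilon$ only through the number of bits $L=\lceil\log(\|q\|_1/\varepsilon)\rceil$. This makes it useful for kernel density estimation (KDE) and for matrix-vector products inside iterative solvers.

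Huang, Song, Weinstein, Yin, Zhang and Zhang \cite{hsw22} made the FGT dynamic. When the points lie in a $w$-dimensional subspace of $\R^d$, their structure inserts a source, deletes a source, or estimates $G(t)$ in $L^{O(w)}$ time. It keeps a truncated expansion in each box of a grid. An update rewrites whole expansions and a query reads one.

The length of such an expansion, the \emph{interaction rank}, is about $L^w$. Thus both operations are exponential in $w$, even when queries far outnumber updates. The dependence on the subspace is also rigid. The procedure that enlarges it \cite[Section~F.3]{hsw22} visits every box, and no procedure lowers its dimension. If a low-dimensional data set drifts, $w$ eventually becomes $d$. We therefore ask:

\begin{center}
{\it Must both operations of a dynamic FGT pay for the interaction rank?\\
Can the cost depend only on the dimension of the points that are currently present?}
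\end{center}

\subsection{Main Result}

The answers are no and yes. We count bit operations, and coordinates and charges are $b$-bit numbers. Remark~\ref{rem:real} treats real inputs.

\begin{theorem}[Dynamic low-rank FGT, informal version of Theorem~\ref{thm:main}]\label{thm:informal}
Let $w\le L$ be the dimension of the affine hull of the current sources, and let $M=\binom{L+w}{w}$. For each row below, there is a deterministic data structure that supports \textsc{Insert} and \textsc{Delete}, and estimates $G(t)$ at any target $t$ within $2^{-L}\|q\|_1$. The times are worst-case and omit a factor $\poly(d,b,L)$, whose degree does not depend on $w$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\hline
 & Update & Query\\
\hline
Fast queries & $L^{(1+o(1))w}$ & $1$\\
Fast updates & $1$ & $L^{(1+o(1))w}$\\
Balanced & $2^{O(w)}M^{0.494}$ & $2^{O(w)}M^{0.494}$\\
Any fixed $0<\theta\le1$ & $2^{O(w)}M^{1-0.506\theta}$ & $2^{O(w)}M^{0.494\theta}$\\
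Any fixed $0<\theta\le1$ & $2^{O(w)}M^{0.494\theta}$ & $2^{O(w)}M^{1-0.506\theta}$\\
\hline
\end{tabular}
\end{center}
\end{theorem}

The first two rows keep the bound $L^{O(w)}$ of \cite{hsw22} for one operation and make the other polynomial. Under the Strong Exponential Time Hypothesis, they cannot both be polynomial \cite{acss20,aa22}. For fixed $w$ the balanced row is $L^{0.494w}$, which is less than the square root of the interaction rank. For $L=O(\log N)$ it is $N^{o(1)}$ whenever $w=o(\log N)$, whereas $L^{O(w)}$ guarantees this only for $w=o(\log N/\log\log N)$.

The stored data do not depend on the kernel. A query may choose any bandwidth, or a kernel such as $1/(1+\|s-t\|_2^2/\delta)$. Slowly decaying kernels were left open in \cite{hsw22}. The structure also tolerates outliers (Corollary~\ref{cor:outliers}).

We do not claim that $0.494$ is optimal. However, we can say exactly what determines the optimum.

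\begin{theorem}[Equivalence with the dynamic DFT, informal version of Theorem~\ref{thm:equiv}]
As $w\to\infty$, the dynamic FGT admits update time $L^{(\alpha+o(1))w}$ and query time $L^{(\beta+o(1))w}$ if and only if the discrete Fourier transform (DFT) of length $D$ can be maintained, to inverse-polynomial error, with update time $D^{\alpha+o(1)}$ and query time $D^{\beta+o(1)}$.
\end{theorem}

\paragraph{Remark on the Hidden Factors}
These results are asymptotic. The constants are very large, and the factor $\poly(d,b,L)$ outweighs the gain when $w$ is below some constant. We claim no speed-up in two or three dimensions.

\paragraph{Notations}
We write $[m]=\{0,\dots,m-1\}$ and $\ee(z)=e^{2\pi\ii z}$. The fractional part of $z$ is $\{z\}$, logarithms are base $2$, and $0^0=1$. For a multi-index $\gamma$ we put $|\gamma|=\sum_i\gamma_i$, $\gamma!=\prod_i\gamma_i!$ and $x^\gamma=\prod_ix_i^{\gamma_i}$. A \emph{flat} is an affine subspace, and $\aff(S)$ is the affine hull of $S$. By $O(x)^w$ we mean $(Cx)^w$ for a constant $C$.

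\subsection{Related Work}

\paragraph{Kernel Summation}
The closest work is \cite{hsw22}, which builds on \cite{gs91,acss20}. Total-degree expansions appear in \cite{ydgd03,bimw21,aa22}. The static plane-wave FGT of \cite{gjrw23} costs $O(L^w)$ per point for fixed $w$. We know of no earlier dynamic structure in which one operation costs $L^{(1-\Omega(1))w}$ and the other $L^{O(w)}$. Methods based on hashing or random features \cite{cs17,ckns20,wag26,msw26} are polynomial in $d$, but exponential in $L$. Our hierarchy of interacting boxes is the classical one \cite{gr87}, and its static use for general kernels is well known \cite{ybz04}.

\paragraph{Multipoint Evaluation}
Kedlaya and Umans \cite{ku11} used repeated Chinese remaindering to evaluate a fixed polynomial by table lookup. Bhargava, Ghosh, Guo, Kumar and Umans \cite{bggku22} used prime powers and derivatives to handle many variables, and \cite{ghhks23} gives a numerical version. Section~\ref{sec:large} adapts these two ideas. Our version supports updates, shrinks sources and targets together, and keeps the kernel a function of one inner product.

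\paragraph{Structured Linear Algebra}
Reif and Tate \cite{rt97} gave a dynamic DFT with square-root time per operation. Our factorization in Section~\ref{sec:dft} draws on several known ideas. Interpolation on typical Hamming weights is from Alman and Williams \cite{aw17}. Low-rank plus sparse decompositions were used to factor Kronecker powers by Alman \cite{a21}, and rebalancing by transposition was used by Alman, Guan and Padaki \cite{agp23}; see also \cite{al25,ye26}. The truncated Fourier matrix is Coppersmith's \cite{c94}, and Taylor correction of phases is standard in nonuniform FFTs \cite{ad96}. Dvir and Liu \cite{dl19} proved that Fourier matrices are not rigid. Malykhin \cite{m26} approximates them by matrices of polynomially smaller rank, also by way of a Kronecker power.

\paragraph{Base Packings}
Our partition of the sources is the affine analogue of the successive spanning forests of \cite{ni92}. Dynamic base packings in matroids are studied, for other purposes, in \cite{dg25}.

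\section{Technical Overview}

Section~\ref{sec:o1} replaces kernel sums by exact moments. Section~\ref{sec:o2} makes the coordinates small. Section~\ref{sec:o3} relates the resulting problem to the DFT. Section~\ref{sec:o4} deals with a changing subspace.

\subsection{From Kernel Sums to Exact Moments}\label{sec:o1}

Suppose first that the sources lie in a fixed $w$-dimensional flat. A hierarchy of boxes groups them by their distance from the target. On each group the kernel is close to a polynomial of degree $p=O(L+w)$ in $\|s-t\|_2^2$. The squared distance is in turn an affine function of an integer inner product in dimension $v=w+1$. So it suffices to maintain the moments
\begin{align*}
\mu_j(y)=\sum_x q_x\ip{x}{y}^j,\qquad j\le p .
\end{align*}
The classical FGT would now expand into monomials. We instead treat $\mu_j(y)$ as an integer and compute it exactly.

\subsection{Shrinking the Coordinates}\label{sec:o2}

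An integer is determined by its residues modulo small primes, and modulo a prime only the residues of $x$ and $y$ matter. Repeating this step leaves polynomially many instances with coordinates of size $P=O(p\log^2p)$. Each has only $P^v$ possible sources and $P^v$ possible queries. Tabulating the answers gives fast queries, and tabulating the sources gives fast updates. With prime powers we reach $P\approx p/v$, at the price of $2^{O(v)}$ times as many instances. This replaces $L^w$ by $\binom{L+w}{w}$.

\subsection{Moments and the Dynamic DFT}\label{sec:o3}

For small coordinates, the moments follow from the histogram of $\ip{x}{y}$, and the histogram follows from DFTs of length about $P^v$. Conversely, Gaussian sums determine moments, and moments of degree about $P$ determine the histogram modulo $P$ when $P$ is a power of two. These two reductions give the equivalence.

To pass below the square root, we write the DFT matrix as a Kronecker power times a small phase correction. Each row of the base matrix depends only on the Hamming weights of a bounded number of groups of bits. A low-degree polynomial matches the row wherever these weights are typical. The relative degree and the decay rate of the exceptional set do not depend on the number of groups. We can therefore make the correction as cheap as we like without losing the saving.

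\subsection{Handling a Changing Subspace}\label{sec:o4}

We partition the sources into affinely independent sets whose hulls are nested. There are at most $w+1$ distinct hulls, and each gets its own fixed-flat structure. Every hull is spanned by sources that are still present, so its dimension is at most the current $w$. An exchange argument repairs the partition after an update by moving at most $2w$ sources.

\section{Conclusion and Future Directions}

The interaction rank is not a lower bound on the cost of a dynamic FGT. The exponential cost can be placed on either operation, or shared so that the two exponents sum to less than one.

The main open problem is the best balanced exponent. By Theorem~\ref{thm:equiv}, this is a question about the dynamic DFT alone. It would also be valuable to reduce the polynomial overhead enough to help in small dimensions.

\appendix
\section*{Appendix}

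{\bf Roadmap.} Section~\ref{sec:prelim} fixes the model and two auxiliary problems. Section~\ref{sec:results} states the formal results. Section~\ref{sec:alg} builds the data structures, ending with the one for a fixed flat. Sections~\ref{sec:analysis} and~\ref{sec:error} analyze that structure. Section~\ref{sec:subspace} handles changing subspaces and proves the main theorem. Section~\ref{sec:converse} proves the equivalence.

\section{Preliminaries}\label{sec:prelim}

\subsection{Model and Basic Facts}

All data structures are deterministic and start empty, and all times are worst-case bit costs. Memory is addressed by bit strings and is initially zero; a trie implements this with logarithmic overhead. We run many instances of a structure by prefixing addresses with the name of the instance, so an instance costs nothing until it is used.

\begin{fact}\label{fact:standard}
The following are standard.
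\begin{enumerate}
\item For integers $a\ge0$, $j\ge1$ and real $J\ge j$, we have $(1+a/j)^j\le\binom{a+j}{j}\le(e(1+a/J))^J$.
\item For $1\le j\le a$, $\sum_{i\le j}\binom ai\le(ea/j)^j$. If $j\le a/2$, the sum is at most $2^{aH(j/a)}$, where $H$ is the binary entropy.
\item (Hoeffding) A sum of $k$ independent uniform signs exceeds $\tau\ge0$ with probability at most $e^{-\tau^2/2k}$.
\item (Chebyshev) There is $c_0>0$ such that for all $x\ge2$, the product of the primes in $(x/2,x]$ is at least $2^{c_0x}$.
\end{enumerate}
\end{fact}

\begin{fact}[Taylor expansion of a phase]\label{fact:taylor}
If $\nu,y\in\R^v$, $|\ip{\nu}{y}|\le R$ and $T\ge1$ is an integer, then
\begin{align*}
\Big|\ee(\ip{\nu}{y})-\sum_{|\gamma|<T}\frac{(2\pi\ii)^{|\gamma|}}{\gamma!}\nu^\gamma y^\gamma\Big|\le\frac{(2\pi R)^T}{T!}\le\Big(\frac{2\pi eR}{T}\Big)^T .
\end{align*}
The sum has $\binom{v+T-1}{v}$ terms.
\end{fact}

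\begin{fact}[Digits]\label{fact:digits}
Let $m=2^k$ and $n=kv$. Write $x,y\in[2^n]$ as $x=\sum_{i\in[v]}x_im^{v-1-i}$ and $y=\sum_{i\in[v]}y_im^i$, with digit vectors $\vec x,\vec y\in[m]^v$. Put $\rho_i(x)=\{m^ix/2^n\}-x_i/m$. Then $\rho_i(x)\in[0,1/m)\cap2^{-n}\Z$, and
\begin{align*}
xy/2^n\equiv\sum_{i\in[v]}\big(x_i/m+\rho_i(x)\big)y_i\pmod 1 .
\end{align*}
\end{fact}
\begin{proof}
We have $\{m^ix/2^n\}=\sum_{j\ge i}x_jm^{i-1-j}$ and $xy/2^n=\sum_iy_i\cdot m^ix/2^n$.
\end{proof}

\subsection{Two Auxiliary Problems}

\begin{definition}[Dynamic moments]
Let $1\le v\le p$ and $P\ge2$. The problem $\Mom(v,p,P)$ is to maintain a set $X\subseteq[P]^v$ under insertions and deletions. A query $y\in[P]^v$ returns the integers $\mu_j=\sum_{x\in X}\ip{x}{y}^j$ for $0\le j\le p$.
\end{definition}

\begin{fact}[Bit slicing]\label{fact:slice}
Let $W:[P]^v\to\Z$ satisfy $|W|<2^B$. Its signs and binary digits give $W=\sum_{i\in[B]}2^i(\mathbf 1_{X_i^+}-\mathbf 1_{X_i^-})$. Changing one value of $W$ changes each $X_i^\pm$ in at most one element. Hence $2B$ instances of $\Mom(v,p,P)$ maintain the weighted moments $\sum_xW(x)\ip{x}{y}^j$.
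\end{fact}

\begin{definition}[Dynamic DFT]\label{def:dft}
The problem $\DFT(n,B,c)$ is to maintain $W:[2^n]\to\Z$, with $|W|<2^B$, under changes of single values. A query $y\in[2^n]$ returns $\sum_xW(x)\ee(xy/2^n)$ within $2^{-cn}\|W\|_1$.

A pair $(\alpha,\beta)\in[0,1]^2$ is \emph{Fourier-feasible} if, for all constants $c,\eta>0$, this problem has a data structure with update time $2^{(\alpha+\eta)n}\poly(B)$ and query time $2^{(\beta+\eta)n}\poly(B)$.
\end{definition}

Replacing $x$ by $2^{n'-n}x$ embeds length $2^n$ into length $2^{n'}$ for $n'\ge n$. So we may assume that $n$ is a multiple of any given constant.

\section{Our Result}\label{sec:results}

\subsection{Properties of the Kernel Function}

\begin{definition}[Admissible kernel]\label{def:kernel}
A function $f$ on $\{0\}\cup\{u\in\mathbb C:\mathrm{Re}\,u>0\}$ is \emph{admissible} if it has the following properties.
\begin{itemize}
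\item {\bf A1:} $|f|\le1$, and $f$ is holomorphic on the open half-plane.
\item {\bf A2:} For rational $c>0$, the numbers $f(0)$ and $f_j(c):=c^jf^{(j)}(c)/j!$ can be computed within $2^{-\ell}$ in time polynomial in $j$, $\ell$, $b$ and the bit length of $c$.
\end{itemize}
\end{definition}

\begin{remark}
Let $\delta>0$ be a ratio of $b$-bit integers. Then $e^{-u/\delta}$, $e^{-\sqrt{u/\delta}}$ and $1/(1+u/\delta)$ are admissible. In each case $f_j(c)$ is $f(c)$ times an explicit polynomial of degree $j$, evaluated at $c/\delta$, $\sqrt{c/\delta}$ and $c/(c+\delta)$ respectively.
\end{remark}

\subsection{Dynamic FGT}

\begin{definition}[Dynamic FGT problem]\label{def:fgt}
Fix $d,b\ge1$ and $L\ge2$, and let $\U=\{z\in\Z^d:\|z\|_\infty<2^b\}$. Maintain a set $S\subseteq\U$, with integer charges $|q_s|<2^b$, under the following operations.
\begin{itemize}
\item \textsc{Insert}$(s,q_s)$ and \textsc{Delete}$(s)$ add and remove a source.
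\item \textsc{KDE-Query}$(t,f)$, for $t\in\U$ and admissible $f$, returns $G(t)=\sum_{s\in S}q_sf(\|s-t\|_2^2)$ within $2^{-L}\|q\|_1$.
\end{itemize}
\end{definition}

\begin{theorem}[Dynamic low-rank FGT, formal version of Theorem~\ref{thm:informal}]\label{thm:main}
For an operation, let $w\ge0$ be the larger of the dimensions of $\aff(S)$ just before and just after it, and let $M=\binom{L+w}{w}$. The dynamic FGT problem has data structures with the following times, each multiplied by $\poly(d,b,L)$. They need no advance knowledge of $w$.
\begin{enumerate}
\item[(a)] Query time $1$ and update time $O((L+w)\log^2(L+w))^w$, or the reverse.
\item[(b)] For any fixed Fourier-feasible $(\alpha,\beta)$ and fixed $\eta>0$, update time $2^{O(w)}M^{\alpha+\eta}$ and query time $2^{O(w)}M^{\beta+\eta}$.
\item[(c)] For any fixed $\theta\in(0,1]$, update time $2^{O(w)}M^{1-0.506\theta}$ and query time $2^{O(w)}M^{0.494\theta}$, or the reverse.
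\end{enumerate}
\end{theorem}

In particular, $N$ insertions and $N$ queries multiply the kernel matrix by a vector $q$, with $\ell_\infty$ error $2^{-L}\|q\|_1$, in time $N\cdot2^{O(w)}M^{0.494}\poly(d,b,L)$.

\begin{theorem}[Equivalence with the dynamic DFT]\label{thm:equiv}
For $(\alpha,\beta)\in[0,1]^2$, the following are equivalent.
\begin{enumerate}
\item[(i)] The pair $(\alpha,\beta)$ is Fourier-feasible.
\item[(ii)] For every $\eta>0$ there are infinitely many $w$ with this property: the dynamic FGT problem with $d=w$, $b=L$ and one Gaussian kernel, whose bandwidth is given at the start, has update time $O(L^{(\alpha+\eta)w})$ and query time $O(L^{(\beta+\eta)w})$. The constants may depend on $w$ and $\eta$.
\end{enumerate}
\end{theorem}

\begin{remark}[Real inputs]\label{rem:real}
The paper \cite{hsw22} uses unit-cost real arithmetic, a fixed bandwidth, and points in the unit cube. In that model, take orthonormal coordinates in the flat, together with one coordinate for the distance to it, and then rescale and round. The Gaussian is $\delta^{-1/2}$-Lipschitz, so $b=O(L+\log(2+d/\delta))$ bits suffice. Lemma~\ref{lem:packing} uses only tests of membership in flats. It therefore applies to the unrounded points, and the rounding can be done separately in each flat.
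\end{remark}

\section{Algorithms}\label{sec:alg}

\subsection{A Dynamic DFT}\label{sec:dft}

An \emph{$(r,r')$-factorization} of a matrix $A$ is an identity $A(x,y)=\sum_zU(x,z)V(y,z)$ in which every row of $U$ has at most $r$ nonzero entries and every row of $V$ has at most $r'$. These parameters add under sums, multiply under Kronecker products, and are exchanged by transposition.

\begin{lemma}[Interpolation on typical weights]\label{lem:interp}
Partition $[k]$ into classes $I_1,\dots,I_g$, and let $n_c(y)=\sum_{j\in I_c}y_j$ for $y\in\{0,1\}^k$. Let $\Phi$ be any function of $(n_1,\dots,n_g)$ with values in a field of characteristic zero. For every integer $\tau\ge0$, some polynomial in $y$ over that field, of degree at most $\tau$, agrees with $\Phi$ on all but $2^g2^ke^{-\tau^2/2k}$ points.
\end{lemma}

\begin{proof}
List $0,\dots,|I_c|$ as $z_{c,0},z_{c,1},\dots$ by nondecreasing distance from $|I_c|/2$. The first $i+1$ of these integers lie in an interval of length $|2z_{c,i}-|I_c||$. Hence $i\le|2z_{c,i}-|I_c||$.

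Expand $\Phi$ on the product grid in the Newton basis
\begin{align*}
\mathcal N_\gamma=\prod_{c=1}^g\prod_{i<\gamma_c}(n_c-z_{c,i}),
\end{align*}
and keep the terms with $|\gamma|\le\tau$. The result has degree at most $\tau$ in $y$. At the grid point $(z_{c,\gamma'_c})_c$, the polynomial $\mathcal N_\gamma$ vanishes unless $\gamma\le\gamma'$ coordinatewise. So the truncation is exact when $|\gamma'|\le\tau$. In particular, it is exact when $\sum_c|2n_c(y)-|I_c||\le\tau$.

This last sum is the maximum of $\sum_c\epsilon_c\sum_{j\in I_c}(2y_j-1)$ over $\epsilon\in\{\pm1\}^g$. Hoeffding's inequality and a union bound over $\epsilon$ finish the proof.
\end{proof}

For $k\ge K\ge1$ and $a,y\in[2^k]$, with bits $a[i]$ and $y[j]$, define the symmetric matrix
\begin{align}\label{eq:Q}
Q(a,y)=\ee\Big(\sum_{k-K\le i+j<k}a[i]\,y[j]\,2^{i+j-k}\Big)=\ee\Big(\sum_{j\in[k]}c_j(a)\,y[j]\Big).
\end{align}
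Here $c_j(a)=\sum_{i:\,k-K\le i+j<k}a[i]2^{i+j-k}$ is a multiple of $2^{-K}$ in $[0,1)$. The entries of $Q$ lie in the number field $\mathbb K=\mathbb Q(\ee(2^{-K}))$. Put $\sigma=0.4937$.

\begin{lemma}[Factoring the powers of $Q$]\label{lem:power}
Fix $K$, and fix a sufficiently large multiple $k$ of $30$. Then $Q^{\otimes v}$ has an $(O(2^{\sigma kv}),O(2^{\sigma kv}))$-factorization over $\mathbb K$. The nonzero entries of any row of either factor can be listed in time $2^{\sigma kv}\poly(v)$.
\end{lemma}

\begin{proof}
{\bf One factor.} Let $\tau=2k/15$. For fixed $a$, group the positions $j$ by the value of $c_j(a)$. There are at most $2^K$ classes, and $Q(a,y)$ depends only on the number of ones of $y$ in each. Let $Q_1(a,\cdot)$ be the polynomial from Lemma~\ref{lem:interp}, and put $Q_2=Q-Q_1$.

Each row of $Q_2$ has at most $2^{2^K}2^ke^{-2k/225}$ nonzero entries. Since $(2/225)\log e>0.0128$, the identity $Q_2=Q_2\cdot I$ is a factorization with
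\begin{align*}
(r_2,r_2')=(2^{2^K}2^{0.9872k},\ 1).
\end{align*}

To factor $Q_1$, write each row in two ways: in the multilinear monomials of degree at most $\tau$ in the bits $y[j]$, and in those in the complemented bits $1-y[j]$. Row $a$ of $U$ holds both lists of coefficients. If $y$ has at most $k/2$ ones, row $y$ of $V$ holds the values of the first monomials and zeros in place of the second. Otherwise it does the opposite. Either way it has at most $\sum_{i\le\tau}\binom{k/2}{i}$ nonzero entries. Since $H(2/15)<0.5666$ and $H(4/15)<0.8368$, we get a factorization with
\begin{align*}
(r_1,r_1')=(2\cdot2^{0.5666k},\ 2^{0.4184k}).
\end{align*}
For $k$ large in terms of $K$,
\begin{align*}
\chi:=\sqrt{r_1r_1'}+\sqrt{r_2r_2'}=\sqrt2\cdot2^{0.4925k}+2^{2^{K-1}}2^{0.4936k}\le2^{\sigma k}.
\end{align*}

{\bf Many factors.} Note that $r_i\ge r_i'$, and let $\Lambda=\max_ir_i/r_i'$, a constant. Expand $Q^{\otimes v}$ one factor at a time. Suppose the expanded part of a term has parameters $(R,R')$, initially $(1,1)$. If $R\le R'$, expand its next factor as $Q_1+Q_2$. Otherwise expand it as $Q_1^\top+Q_2^\top$, which is valid because $Q$ is symmetric.

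This rule keeps $R/R'$ in $[1/\Lambda,\Lambda]$, so $\max(R,R')\le\sqrt{\Lambda RR'}$. Each step multiplies the sum of $\sqrt{RR'}$ over all terms by $\chi$. Adding the $2^v$ final terms therefore gives a $(\sqrt\Lambda\chi^v,\sqrt\Lambda\chi^v)$-factorization. To list a row, run through the terms and list the Kronecker product of $v$ rows of constant size.
\end{proof}

\begin{lemma}[Feasible pairs]\label{lem:feasible}
For every $\theta\in[0,1]$, the pairs $(1-\theta+\sigma\theta,\ \sigma\theta)$ and $(\sigma\theta,\ 1-\theta+\sigma\theta)$ are Fourier-feasible.
\end{lemma}

\begin{proof}
Given $c$ and $\eta$, choose constants in the following order. Take a rational $\kappa>0$ with $(e(1+1/\kappa))^\kappa\le2^{\eta/2}$. Take $K$ with $(4\pi e2^{-K}/\kappa)^\kappa\le2^{-c-1}$. Take $k\ge2^K$ as in Lemma~\ref{lem:power}. Let $m=2^k$, and assume $n=kv$.

{\bf Reduction to $Q^{\otimes v}$.} Let $a\in[m]$ and $\xi=a/m+\rho$ with $0\le\rho<1/m$. For $j\in[k]$,
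\begin{align*}
\nu_j:=\{2^j\xi\}-c_j(a)=\sum_{i:\,i+j<k-K}a[i]2^{i+j-k}+2^j\rho\ \in\ [0,\,2^{-K}+2^{j-k}).
\end{align*}
So for $y\in[m]$ we have $\ee(\xi y)=Q(a,y)\,\ee(\sum_j\nu_jy[j])$, and $\sum_j\nu_j\le k2^{-K}+1\le2^{1-K}k$. Apply this to each digit in Fact~\ref{fact:digits}. For $x,y\in[2^n]$ we get
\begin{align*}
\ee(xy/2^n)=Q^{\otimes v}(\vec x,\vec y)\cdot\ee(\ip{\nu(x)}{\hat y}),
\end{align*}
where $\hat y\in\{0,1\}^n$ lists the bits of $y$, $\nu(x)\in2^{-n}\Z^n$, and $\|\nu(x)\|_1\le2^{1-K}n$.

Expand the last factor by Fact~\ref{fact:taylor} with $T=\lceil\kappa n\rceil$. The error is at most $(4\pi e2^{-K}/\kappa)^{\kappa n}\le2^{-cn}/2$. The number of terms is $\binom{n+T-1}{T-1}\le2^{\eta n/2}$.

{\bf The data structure.} Feasible pairs form a closed set, so we may take $\theta$ rational. Factor $\lceil\theta v\rceil$ of the copies of $Q$ by Lemma~\ref{lem:power}, and use the trivial $(2^k,1)$-factorization for each of the others. This gives factors $U,V$ of $Q^{\otimes v}$ with row sparsities $O(2^{(1-\theta+\sigma\theta)n})$ and $O(2^{\sigma\theta n})$. For $|\gamma|<T$ and every $z$, store
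\begin{align*}
A_{\gamma,z}=\sum_xW(x)\,\nu(x)^\gamma\,U(\vec x,z)
\end{align*}
exactly in $\mathbb K$. These numbers have $\poly(n,B)$ bits. An update uses one row of $U$ for each $\gamma$. A query uses one row of $V$ for each $\gamma$, and evaluates
\begin{align*}
\sum_{|\gamma|<T}\frac{(2\pi\ii)^{|\gamma|}}{\gamma!}\,\hat y^\gamma\sum_zA_{\gamma,z}V(\vec y,z)
\end{align*}
within $2^{-cn}\|W\|_1/2$. The error and the times are as required. For the second pair, use the trivial $(1,2^k)$-factorization instead.
\end{proof}

\subsection{Moments with Small Coordinates}

\begin{lemma}\label{lem:small}
Let $(\alpha,\beta)$ be Fourier-feasible and fix $\eta>0$. Then $\Mom(v,p,P)$ has update time $P^{(\alpha+\eta)v}$ and query time $P^{(\beta+\eta)v}$, each multiplied by $O(\log2P)^v\poly(p,P)$.
\end{lemma}

\begin{proof}
All inner products lie in $[Z]$, where $Z=vP^2$. Put $E_j=\sum_{x\in X}\ee(j\ip{x}{y}/Z)$. For $z\in[Z]$,
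\begin{align*}
\#\{x\in X:\ip{x}{y}=z\}=\frac1Z\sum_{j\in[Z]}\ee(-jz/Z)E_j .
\end{align*}
So approximating every $E_j$ within $1/4$ determines these counts, and hence the moments. We treat each $j$ separately.

Choose $m=2^k\in[P,2P)$ and put $n=kv$. For $x\in X$, let $a=a(x)\in[2^n]$ have the digits $a_i=\lfloor m\{jx_i/Z\}\rfloor$, most significant first. Put
\begin{align*}
\nu_i(x)=\{jx_i/Z\}-a_i/m-\rho_i(a)\in(-1/m,1/m),\qquad \bar y=\sum_{i\in[v]}y_im^i .
\end{align*}
By Fact~\ref{fact:digits},
\begin{align*}
\ee(j\ip{x}{y}/Z)=\ee(a(x)\bar y/2^n)\cdot\ee(\ip{\nu(x)}{y}).
\end{align*}
Expand the last factor by Fact~\ref{fact:taylor}, with $R=v$ and $T=40n$. There are $O(\log2P)^v$ terms. Since $|X|\le2^n$, the total truncation error is at most $2^n2^{-40n}<1/16$.

For each $|\gamma|<T$, keep
\begin{align*}
W_\gamma(a)=\sum_{x\in X:\,a(x)=a}\nu(x)^\gamma
\end{align*}
in a dynamic DFT with $c=15$. After scaling by $(Z2^n)^{|\gamma|}$, its values are integers of $\poly(n)$ bits. An update changes one value of each $W_\gamma$, and a query asks each structure at $\bar y$.

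We have $\|W_\gamma\|_1\le2^nm^{-|\gamma|}$ and $y^\gamma\le m^{|\gamma|}$. The DFT errors thus contribute at most
\begin{align*}
2^{-15n}2^n\sum_\gamma\frac{(2\pi)^{|\gamma|}}{\gamma!}\le2^{-14n}e^{2\pi v}\le2^{-4n}\le\frac1{16}.
\end{align*}
This leaves $1/8$ for evaluating the final sum.
\end{proof}

\subsection{Moments with Large Coordinates}\label{sec:large}

We say that $\Mom(v,p,P)$ \emph{reduces to $\Gamma$ instances} of a problem if each update makes at most one update to each instance, each query makes at most one query to each, and the remaining work per operation is $\Gamma\cdot\poly(p,\log P)$. In this section $g\in\{1,v\}$ and $\lambda=p/g\ge1$.

\begin{lemma}[One round]\label{lem:round}
Let $C_0\ge4$ be a constant larger than $5/c_0$, and put $P'=\lceil C_0\lambda\log^2P\rceil$. Then $\Mom(v,p,P)$ reduces to
\begin{align*}
(P')^{O(1)}\cdot\big(2e(1+\log P)\big)^{2g/\log P}
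\end{align*}
instances of $\Mom(v,p,P')$.
\end{lemma}

\begin{proof}
Put $\ell=\lceil g/\log P\rceil$, so that $\ell P'\ge C_0p\log P$. Let $r$ range over the primes in $(P'/2,P']$. Then $\prod_rr^\ell\ge2^{c_0\ell P'}>P^{5p}$. Also $r-1\ge P'/4\ge p/\ell$. So for $j\le p$, the exponent of $r$ in $j!$ is at most $p/(r-1)\le\ell$.

{\bf Residues suffice.} The moments are integer combinations of the numbers $\omega_j=\sum_{x\in X}\binom{\ip{x}{y}}{j}$, $j\le p$. Since $\ip{x}{y}\le pP^2$ and $v\le p$,
\begin{align*}
0\le\omega_j\le P^v(eP^2)^p\le P^{5p}.
\end{align*}
Conversely, $j!\,\omega_j$ is an integer combination of $\mu_0,\dots,\mu_j$. Hence the moments modulo $r^{2\ell}$ determine $\omega_j$ modulo $r^\ell$. Chinese remaindering then recovers every $\omega_j$, and so every $\mu_j$.

{\bf Computing the residues.} Write $x=\bar x+rx'$ and $y=\bar y+ry'$ with $\bar x,\bar y\in[r]^v$. Put $\hat x=(x',x)$ and $\hat y=(\bar y,y')$ in $\Z^{2v}$. Then $\ip{x}{y}=\ip{\bar x}{\bar y}+r\ip{\hat x}{\hat y}$. For $\gamma\in\N^{2v}$ and $u\in[r]^v$, define
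\begin{align*}
W_{r,\gamma}(u)=\Big(\sum_{x\in X:\,\bar x=u}\hat x^\gamma\Big)\bmod r^{2\ell}.
\end{align*}
The multinomial theorem gives
\begin{align*}
\mu_j\equiv\sum_{|\gamma|<2\ell,\ |\gamma|\le j}\frac{j!}{(j-|\gamma|)!\,\gamma!}\,r^{|\gamma|}\,\hat y^\gamma\sum_{u\in[r]^v}W_{r,\gamma}(u)\ip{u}{\bar y}^{j-|\gamma|}\pmod{r^{2\ell}}.
\end{align*}
The inner sums are weighted moments on $[P']^v$, and an update changes one value of each $W_{r,\gamma}$. By Fact~\ref{fact:slice}, the number of instances is
\begin{align*}
O\Big(P'\cdot\binom{2v+2\ell}{2\ell}\cdot\ell\log P'\Big).
\end{align*}
If $g=1$, then $\ell=1$ and $v\le p\le P'$, so this is $(P')^{O(1)}$. If $g=v$, then $v/\ell\le\log P$, and
\begin{align*}
\ell\binom{2v+2\ell}{2\ell}\le\big(2e(1+\log P)\big)^{2\ell}\le\big(2e(1+\log P)\big)^{2g/\log P+2}.
\end{align*}
The claim follows because $\log P\le P'$.
\end{proof}

\begin{lemma}[All rounds]\label{lem:rounds}
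$\Mom(v,p,P)$ reduces to $2^{O(g)}\poly(p,\log P)$ instances of $\Mom(v,p,P_*)$, where $P_*=O(\lambda\log^22\lambda)$.
\end{lemma}

\begin{proof}
Put $P_0=P$ and $P_{i+1}=\lceil C_0\lambda\log^2P_i\rceil\ge4$. Let $j$ be the first index with $P_{j+1}>\sqrt{P_j}$. Apply Lemma~\ref{lem:round} $j+1$ times, and set $P_*=P_{j+1}$. The stopping condition, with $\log^2P_j=O(P_j^{1/6})$, gives $P_j=O(\lambda^3)$. Hence $P_*=O(\lambda\log^22\lambda)$.

The numbers $\log P_0,\dots,\log P_j$ are at least $1$, and each is at most half of the previous one. Therefore
\begin{align*}
\prod_{i=1}^{j+1}P_i\le P_1^2P_*=\poly(p,\log P),\qquad
\sum_{i=0}^j\frac{\log(2e(1+\log P_i))}{\log P_i}=O(1).
\end{align*}
Multiplying the bounds of Lemma~\ref{lem:round} gives the stated number of instances.
\end{proof}

\begin{theorem}[Dynamic moments]\label{thm:moments}
$\Mom(v,p,P)$ has data structures with the following times, each multiplied by $\poly(p,\log P)$.
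\begin{enumerate}
\item[(a)] Query time $1$ and update time $O(p\log^22p)^v$, or the reverse.
\item[(b)] For fixed Fourier-feasible $(\alpha,\beta)$ and $\eta>0$, update time $2^{O(v)}(p/v)^{(\alpha+\eta)v}$ and query time $2^{O(v)}(p/v)^{(\beta+\eta)v}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), use Lemma~\ref{lem:rounds} with $g=1$. For fast queries, each instance stores the answers for all $y\in[P_*]^v$, and an update adjusts all of them. For fast updates, each instance stores the indicator of its set, and a query scans $[P_*]^v$.

For (b), use Lemma~\ref{lem:rounds} with $g=v$, followed by Lemma~\ref{lem:small} with $\eta/2$. The factors $(\log2\lambda)^{O(v)}$ are at most $2^{O(v)}\lambda^{\eta v/2}$.
\end{proof}

\subsection{Dynamic FGT in a Fixed Flat}\label{sec:flat}

Let $F$ be the hull of $w+1$ given affinely independent points of $\U$. Sources lie in $F$, and targets are arbitrary points of $\U$. If $w=0$ there is at most one source, which we evaluate directly. Assume $w\ge1$.

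\paragraph{Coordinates}
Gram--Schmidt gives, in polynomial time, an orthogonal rational basis $u_1,\dots,u_w$ of the direction space of $F$. Scale by powers of two so that $1\le\|u_i\|_2<2$. Choose a positive integer $\Delta$ of $\poly(d,b)$ bits such that every $\Delta u_i/\|u_i\|_2^2$ lies in $3w\Z^d$. Define
\begin{align*}
\Pj(z)_i=\Delta\ip{z}{u_i}/\|u_i\|_2^2+2^{B-1},
\end{align*}
where $B=\poly(d,b)$ is large enough that $\Pj(\U)\subseteq[2^B]^w$. This map is injective on $F$. For a source $s$ and a target $t$, write $x=\Pj(s)$, $y=\Pj(t)$ and $h=\mathrm{dist}(t,F)^2$. Then
\begin{align}\label{eq:dist}
\|s-t\|_2^2=h+\sum_{i=1}^wa_i(x_i-y_i)^2,\qquad a_i=\|u_i\|_2^2/\Delta^2\in[\Delta^{-2},4\Delta^{-2}].
\end{align}
Let $A$ be a common denominator of the $a_i$, and set
\begin{align*}
\phi(x)=\Big(x_1,\dots,x_w,\ A\sum_ia_i(2^B-x_i)^2\Big),\qquad
\psi(y)=\Big(\big(2Aa_i(2^B-y_i)\big)_{i=1}^w,\ 1\Big).
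\end{align*}
These vectors lie in $[P]^{w+1}$ for some $P$ with $\log P=\poly(d,b)$. Expanding the squares gives
\begin{align}\label{eq:lift}
\|s-t\|_2^2=\frac{\ip{\phi(x)}{\psi(y)}}{A}+h+\sum_ia_i(y_i^2-4^B).
\end{align}

\paragraph{Boxes}
The box of $x$ at level $l$ is $x^{(l)}=\lfloor x/2^l\rfloor\in\Z^w$. Boxes $I$ and $J$ are \emph{near} if $\|I-J\|_2\le2\sqrt w$. They \emph{interact} if they are not near but their parents $\lfloor I/2\rfloor$ and $\lfloor J/2\rfloor$ are. Let $\mathsf{nb}(I)$ be the set of boxes that interact with $I$.

Only one of the two operations needs to enumerate these sets. In the \emph{scatter} layout, put $\mathsf{out}(I)=\mathsf{nb}(I)$ and $\mathsf{in}(J)=\{J\}$. In the \emph{gather} layout, put $\mathsf{out}(I)=\{I\}$ and $\mathsf{in}(J)=\mathsf{nb}(J)$. In both layouts, $|\mathsf{out}(I)\cap\mathsf{in}(J)|$ is $1$ if $I$ and $J$ interact, and $0$ otherwise.

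Algorithm~\ref{alg:flat} gives the data structure. It uses the degree $p=100(L+9)+w$. A tilde on $f$ or $f_j$ denotes an approximation within $2^{-L-1}/(p+1)$, which {\bf A2} provides.

\begin{algorithm}[ht]
\caption{Dynamic FGT in a fixed flat (Theorem~\ref{thm:flat}).}\label{alg:flat}
\begin{algorithmic}[1]
\State {\bf members:} a table $\mathsf{ch}$ of charges, and for each level $l\in[B]$ and box $I$ a weighted structure $\mathcal D_{l,I}$ for $\Mom(w+1,p,P)$
\Procedure{Update}{$s,q$} \Comment{$q=q_s$ to insert, $q=0$ to delete}
\State $x\gets\Pj(s)$ and $\mathsf{ch}[x]\gets q$
\For{$l\in[B]$ and $I\in\mathsf{out}(x^{(l)})$}
\State Set the weight of $\phi(x)$ in $\mathcal D_{l,I}$ to $q$
\EndFor
\EndProcedure
\Procedure{KDE-Query}{$t,f$}
\State $y\gets\Pj(t)$ and $h\gets\mathrm{dist}(t,F)^2$
\For{$l\in[B]$}
\State $c_l\gets h+144\,w\,4^l/\Delta^2$
\State Query $\mathcal D_{l,I}$ at $\psi(y)$ for all $I\in\mathsf{in}(y^{(l)})$, and add the answers
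\State Use Eq.~\eqref{eq:lift} to obtain $m_{l,j}=\sum_{s\in S_l}q_s(\|s-t\|_2^2/c_l-1)^j$ for $j\le p$
\Statex \Comment{$S_l$ denotes the sources held in the queried structures}
\EndFor
\State \Return $\mathsf{ch}[y]\cdot\wt f(h)+\sum_{l\in[B]}\sum_{j\le p}\wt f_j(c_l)\,m_{l,j}$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\section{Analysis}\label{sec:analysis}

\begin{lemma}[Interacting boxes]\label{lem:boxes}
The set $\mathsf{nb}(I)$ has size $2^{O(w)}$ and can be listed in time $2^{O(w)}\poly(B)$. For distinct $x,y\in\Pj(\U)$, the boxes $x^{(l)}$ and $y^{(l)}$ interact at exactly one level $l\in[B]$. At that level,
\begin{align*}
\sqrt w\,2^l\le\|x-y\|_2\le6\sqrt w\,2^l .
\end{align*}
\end{lemma}

\begin{proof}
The vectors $I-J$ and $2(\lfloor I/2\rfloor-\lfloor J/2\rfloor)$ differ by at most $\sqrt w$ in norm. So near boxes have near parents, and interacting boxes satisfy $2\sqrt w<\|I-J\|_2\le5\sqrt w$. In particular $\|I-J\|_1\le5w$, which leaves at most $2^w\binom{6w}{w}$ candidates to test.

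Distinct $x,y\in\Pj(\U)$ differ by at least $3w$ in some coordinate, so they are not near at level $0$. Their boxes coincide at level $B$. Since nearness passes to parents, they interact at exactly one level. Finally, $(x-y)/2^l$ is within $\sqrt w$ of $x^{(l)}-y^{(l)}$, which gives the distance bounds.
\end{proof}

\begin{theorem}[Fixed flat]\label{thm:flat}
Parts (a) and (b) of Theorem~\ref{thm:main} hold when all sources lie in the given $w$-dimensional flat $F$.
\end{theorem}

\begin{proof}
{\bf Correctness of \textsc{KDE-Query}.} In either layout, $S_l$ consists of the sources whose level-$l$ box interacts with $y^{(l)}$, each counted once. By Lemma~\ref{lem:boxes}, the sets $S_l$ partition the sources with $\Pj(s)\ne y$. At most one source has $\Pj(s)=y$, and it contributes $\mathsf{ch}[y]f(h)$.

By Eq.~\eqref{eq:lift}, $\|s-t\|_2^2/c_l-1$ is an affine function of $\ip{\phi(x)}{\psi(y)}$ whose rational coefficients do not depend on $s$. So the binomial theorem gives $m_{l,j}$ exactly from the weighted moments. By Lemma~\ref{lem:error} below, each source in $S_l$ contributes error at most $2^{-L}|q_s|$. The same is clear for a source with $\Pj(s)=y$.

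{\bf Running time.} All numbers have $\poly(d,b,L)$ bits. We implement $\mathcal D_{l,I}$ by Theorem~\ref{thm:moments} and Fact~\ref{fact:slice}, with $v=w+1$.

For (a), use the scatter layout for fast queries and the gather layout for fast updates. The fast operation then touches only $B$ structures, each in polynomial time. The other touches $2^{O(w)}B$ structures and takes time $O(p\log^2p)^{w+1}\poly(d,b,L)$. This is the stated bound, since $p=O(L+w)$ and $w\le d$.

For (b), use either layout. By Fact~\ref{fact:standard},
\begin{align*}
(p/v)^v\le2^{O(w)}(1+L/v)^v\le2^{O(w)}\binom{L+w+1}{w+1}\le2^{O(w)}(L+1)M .
\end{align*}
Substituting this into Theorem~\ref{thm:moments}(b) completes the proof.
\end{proof}

\section{Error Estimation}\label{sec:error}

The moments are exact, so only a univariate series has to be truncated.

\begin{lemma}[Truncated Taylor expansion]\label{lem:error}
Let $s\in S_l$ and $z=\|s-t\|_2^2/c_l-1$. Then
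\begin{align*}
\Big|f(\|s-t\|_2^2)-\sum_{j\le p}\wt f_j(c_l)z^j\Big|\le2^{-L}.
\end{align*}
\end{lemma}

\begin{proof}
Put $R=w4^l/\Delta^2$. By Eq.~\eqref{eq:dist} and Lemma~\ref{lem:boxes},
\begin{align*}
h+R\le\|s-t\|_2^2\le h+144R=c_l .
\end{align*}
Hence $-143/144\le z\le0$. By {\bf A1}, the function $\zeta\mapsto f(c_l(1+\zeta))$ is holomorphic and bounded by $1$ on the open unit disk. Its Taylor coefficients are $f_j(c_l)$, so Cauchy's estimate gives $|f_j(c_l)|\le1$.

Since $(143/144)^{100}\le e^{-100/144}<1/2$, the terms of degree above $p$ sum to at most
\begin{align*}
144\,(143/144)^{p}\le144\cdot2^{-L-9}\le2^{-L-1}.
\end{align*}
Replacing the $p+1$ coefficients by their approximations adds at most $2^{-L-1}$.
\end{proof}

\section{FGT in a Changing Low-Dimensional Subspace}\label{sec:subspace}

\subsection{Packing Lemma}

\begin{definition}[Nested packing]
A \emph{nested packing} of $S$ is a partition of $S$ into nonempty affinely independent sets, called \emph{frames}, whose hulls are totally ordered by inclusion. We write $F_1\supsetneq\dots\supsetneq F_r$ for the distinct hulls, and put $F_{r+1}=\emptyset$. A frame \emph{of} $F_j$ is one whose hull is $F_j$. The \emph{home} of a source is the hull of its frame.
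\end{definition}

If $S\ne\emptyset$, then $F_1=\aff(S)$. So if $\dim\aff(S)\le w$, then $r\le w+1$ and every $F_j$ has dimension at most $w$.

\begin{lemma}[Maintaining a nested packing]\label{lem:packing}
A nested packing can be maintained in $\poly(d,b)$ time per insertion or deletion, so that at most $2w$ other sources change home. Here $w$ is as in Theorem~\ref{thm:main}.
\end{lemma}

\begin{proof}
We store the chain of flats, a doubly linked list of the frames of each flat, and a pointer from each source to its frame. Membership and inclusion are tested by Gaussian elimination. A flat with no frames is dropped at the end of the update.

{\bf Inserting $s$.} Let $j\le r+1$ be the least index with $s\notin F_j$. Take a frame $T$ of $F_j$, or $T=\emptyset$ if $j=r+1$. Replace it by $T\cup\{s\}$, which is affinely independent. The new hull contains $F_j$. If $j>1$, it is also contained in $F_{j-1}$, because $s\in F_{j-1}$. So the hulls still form a chain. Only the sources in $T$ change home, and $|T|\le w$.

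{\bf Deleting $s$.} Let $T$ be the frame of $s$, with hull $F_j$. Put $F'=\aff(T\setminus\{s\})$. This is a hyperplane of $F_j$, or is empty when $F_j$ is a point. There are two cases.
\begin{itemize}
\item If $F_{j+1}\subseteq F'$, replace $T$ by $T\setminus\{s\}$, discard it if it is empty, and stop.
\item Otherwise, take a frame $T'$ of $F_{j+1}$. It spans $F_{j+1}$, so it contains some $s'\notin F'$. Since $s'\in F_j$, the set $(T\setminus\{s\})\cup\{s'\}$ is affinely independent with hull $F_j$. Replace $T$ by this set. Then repeat the procedure to remove $s'$ from $T'$, with $j+1$ in place of $j$.
\end{itemize}
The first case applies at the latest when $j=r$. Only the last frame changes its hull, and its new hull lies between $F_{j+1}$ and $F_j$ for the final value of $j$. So the result is a nested packing. The sources that change home are the at most $r-1\le w$ exchanged points, and the at most $w$ points left in the last frame.
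\end{proof}

\subsection{Proof of the Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Maintain a nested packing. For each $F_j$, keep the sources with home $F_j$ in the structure of Theorem~\ref{thm:flat}. When a flat enters the chain, its first frame fixes its coordinates and names its structure. This takes $\poly(d,b)$ time, and the coordinates are kept until the flat leaves the chain. At that point its structure holds no sources, so the name can be reused later.

{\bf \textsc{Insert} and \textsc{Delete}.} By Lemma~\ref{lem:packing}, an update causes at most $4w+1$ updates to fixed-flat structures. Each of these flats is spanned by sources present just before or just after the update. Its dimension is therefore at most $w$.

{\bf \textsc{KDE-Query}.} Query the at most $w+1$ structures and add the answers. They partition $S$, so their errors sum to at most $2^{-L}\|q\|_1$.

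The bounds of Theorem~\ref{thm:flat} increase with the dimension, so (a) and (b) follow. Part (c) follows from (b) and Lemma~\ref{lem:feasible}, with $\eta=0.0003\,\theta$.
\end{proof}

\begin{corollary}[Outliers]\label{cor:outliers}
Fix $w_0$. Each update bound of Theorem~\ref{thm:main} can be achieved with $w_0$ in place of $w$, for arbitrary sources. Whenever all but $z$ sources lie in some $w_0$-dimensional flat, which need not be known, the query time is the matching bound for $w_0$ plus $z\cdot\poly(d,b,L)$.
\end{corollary}

\begin{proof}
Build fixed-flat structures only for flats of dimension at most $w_0$. At query time, sum directly over the frames of the larger flats. An update still moves at most $2d$ sources. A frame of a larger flat has at least $w_0+2$ points. At most $w_0+1$ of them lie in the unknown flat, so the frame contains an outlier. Thus there are at most $z$ such frames, and together they hold at most $z(w_0+2)$ sources.
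\end{proof}

\section{From the FGT Back to the DFT}\label{sec:converse}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
{\bf (i) implies (ii).} Apply Theorem~\ref{thm:main}(b) with $\eta/2$. For fixed $w$, the times are $O(L^{(\alpha+\eta/2)w+C})$ and $O(L^{(\beta+\eta/2)w+C})$, where $C$ does not depend on $w$. So (ii) holds for all $w\ge2C/\eta$.

{\bf (ii) implies (i).} Fix $c,\eta>0$, and take a large $w$ for which (ii) holds with $\eta/2$. We solve $\DFT(n,B,c)$. Assume $n=kw$, and put $m=2^k$ and $p=m(n+1)$. Below, constant factors may depend on $w$ and $c$, but the exponent in $m^{O(1)}$ is absolute.

\emph{Step 1: Gaussian sums give moments.} We solve $\Mom(w,p,m)$. Let $R=wm^2$, and partition $X$ into at most $R$ parts according to the value of $\|x\|_2^2$. Within a part $X'$, the inner product $\ip{x}{y}$ is a known affine function of $u_x=\|x-y\|_2^2\le R$. So it suffices to find the integers $\sum_{x\in X'}u_x^j$ for $j\le p$.

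Let $T$ be the least integer with $2^T\ge8(4R)^pm^w$, and put $L=3T+2=O(m\log^2m)$. For each $i=1,\dots,T$, keep $X'$ with unit charges in a dynamic FGT of bandwidth $4R/i$. Also keep $|X'|$. With $z_x=1-e^{-u_x/(4R)}\in[0,1/4]$, the binomial theorem then gives $\sum_{x\in X'}z_x^i$ within $2^{i-L}m^w$, for every $i\le T$.

We have $u_x^j=(4R)^j(-\ln(1-z_x))^j$. Since $|\ln(1-z)|\le1$ for $|z|\le1/2$, the $i$-th Taylor coefficient of $(-\ln(1-z))^j$ has absolute value at most $2^i$. These coefficients are rational and can be computed in $\poly(T)$ time. Truncating after degree $T$, we obtain $\sum_{x\in X'}u_x^j$ with error at most
\begin{align*}
(4R)^pm^w\big(2^{-T}+4^{T+1}2^{-L}\big)\le1/4 .
\end{align*}
Rounding gives the exact value.

\emph{Step 2: Moments give the histogram modulo $m$.} Work in the ring $\Z[\zeta]/(\zeta^m-1)$, where $\zeta$ is an indeterminate. As $m$ is a power of two, $(\zeta-1)^m\equiv0\pmod2$. Hence $(\zeta-1)^p\equiv0\pmod{2^{n+1}}$, and
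\begin{align*}
\sum_{x\in X}\zeta^{\ip{x}{y}}\equiv\sum_{j<p}(\zeta-1)^j\sum_{x\in X}\binom{\ip{x}{y}}{j}\pmod{2^{n+1}}.
\end{align*}
The moments determine the right side. The coefficients on the left lie between $0$ and $2^n$, so they are determined exactly. They count the $x\in X$ in each residue class of $\ip{x}{y}$ modulo $m$. Bit slicing extends this to integer weights.

\emph{Step 3: The histogram gives the DFT.} By Fact~\ref{fact:digits}, for $x,y\in[2^n]$,
\begin{align*}
\ee(xy/2^n)=\ee(\ip{\vec x}{\vec y}/m)\cdot\ee(\ip{\rho(x)}{\vec y}),\qquad|\ip{\rho(x)}{\vec y}|\le w .
\end{align*}
By Fact~\ref{fact:taylor}, an expansion of degree $O(n)$ approximates the last factor within $2^{-cn}/2$. It has $O(n^w)=O(m)$ terms. For each term $\gamma$, apply Step~2 to the weights $W(x)(2^n\rho(x))^\gamma$ on the points $\vec x$. These weights are integers of $B+O(n^2)$ bits. The exact histograms give
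\begin{align*}
\sum_xW(x)\rho(x)^\gamma\,\ee(\ip{\vec x}{\vec y}/m)
\end{align*}
to any desired precision. Combining these sums answers the DFT query within $2^{-cn}\|W\|_1$.

\emph{Running time.} A DFT update makes $m^{O(1)}\poly(B)$ FGT updates, and a DFT query makes $m^{O(1)}\poly(B)$ FGT queries. The remaining work is $m^{O(1)}\poly(B)$. Since $L=O(m\log^2m)$ and $m^w=2^n$, the update and query times are
\begin{align*}
2^{(\alpha+\eta/2+O(1/w))n}\poly(B)\qquad\text{and}\qquad2^{(\beta+\eta/2+O(1/w))n}\poly(B),
\end{align*}
with an absolute constant in $O(1/w)$. For large enough $w$, these meet Definition~\ref{def:dft}.
\end{proof}

\end{document}
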